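# A short proof of a convergence theorem for a system of extended multi-valued variational-like inclusions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper has two aims. The first is to give a short proof of the main theorem of Balooee, Postolache and Yao (Filomat, 2023). It states that a relaxed proximal algorithm converges strongly to a solution of a system of multi-valued variational inclusions in $q$-uniformly smooth Banach spaces. The data satisfy monotonicity, cocoercivity and Lipschitz assumptions and a smallness condition, and the errors tend to zero and have bounded variation. We use the coefficients of the smallness condition to define one norm on all the unknowns. A single telescoping sum then shows that the whole trajectory has finite length. The second aim is to settle two points about the hypotheses by examples: how a misprinted term of the smallness condition must be read, and why bounded variation of the errors cannot be dropped.

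2020 *Mathematics Subject Classification.* 47H05; 47J22; 47J25; 49J40.

*Keywords.* System of multi-valued variational inclusions, General $(H,\eta)$-monotone operator, Proximal mapping, Trajectory of finite length.

## 1. Introduction

Variational inclusions contain variational inequalities and many problems of optimization and equilibrium as special cases. A standard way to solve one is to invert its monotone part and iterate the resulting fixed point equation. The class of operators that can be treated in this way has been enlarged several times. In 2003, Fang and Huang [6] defined $H$-monotone operators in Hilbert spaces, and in 2005 Fang et al. [7] considered $(H,\eta)$-monotone operators. Their counterparts acting from a Banach space into its dual were studied by Xia and Huang [14], Lou et al. [11] and Alimohammady and Roohi [1].

When an inclusion contains further multi-valued terms, an algorithm must also select points from their values. This is usually done by Nadler's rule [12]; see, for example, Jin [10], Guan and Hu [8] and Balooee et al. [2]. Inexact iterations of set-valued mappings of contractive type were studied by Reich and Zaslavski [13].

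In 2023, Balooee, Postolache and Yao [3] considered a system of $n$ inclusions with $3n$ unknowns and an algorithm with relaxation and errors. Their main result [3, Theorem 3.9] gives the existence of a solution and the strong convergence of the algorithm. Their proof, the only one known to us, derives a recursion with variable coefficients for $n$ of the sequences and unrolls it. It obtains a Cauchy estimate from triple sums of error increments against geometric weights, and then treats the other $2n$ sequences separately.

We prove the same theorem, with its misprints corrected, without unrolling a recursion and with one convergence argument for all the unknowns. The coefficients of the smallness condition define a norm on the space of all $3n$ unknowns. In this norm the mapping that produces the next iterate is nonexpansive. The smallness condition then says that a step of the full trajectory is eventually at most a fixed fraction of the step of its first $n$ components. The steps are therefore summable by telescoping.

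The ingredients are classical, and our contribution is their arrangement. Bounding the length of an orbit by a telescoping sum is the idea behind Caristi's condition [4], and the scalar inequality we reach is of a kind familiar from quasi-Fejér analysis [5, Lemma 3.1]. Weighted metrics on the graph of a multi-valued mapping are standard in the theory of metric regularity [9]. No result of these papers or of [3] is assumed. We quote only Xu's inequality [15], which defines a constant in the statement of the theorem.

Section 2 contains the definitions and two elementary estimates. In Section 3 we formulate the system and the algorithm and prove the theorem. Section 4 compares the statement and proof with those in [3] and gives the two examples.

## 2. Preliminaries and Basic Estimates

Banach spaces are real and nonzero, and $I$ denotes the identity. For a Banach space $E$, let $CB(E)$ be the family of its nonempty closed bounded subsets, with the Hausdorff metric $\widehat H$. By the triangle inequality,

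$$\operatorname{dist}(v,D)\le\|v-w\|+\widehat H(C,D)\qquad(C,D\in CB(E),\ v\in E,\ w\in C).\tag{1}$$

Let $q>1$. The space $E$ is *$q$-uniformly smooth* if its modulus of smoothness is bounded by a multiple of $t^q$. In such a space, let $J_q(x)$ be the unique functional with $\langle x,J_q(x)\rangle=\|x\|^q$ and $\|J_q(x)\|=\|x\|^{q-1}$. We write $c_q$ for a positive constant such that

$$\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+c_q\|y\|^q\qquad(x,y\in E).\tag{2}$$

Such a constant exists by Xu [15].

**Definition 2.1.** In the following, the constants are positive and the inequalities hold for all $x,y\in E$.

(i) $\eta:E\times E\to E$ is *$k$-Lipschitz* if $\|\eta(x,y)\|\le k\|x-y\|$.

(ii) $H:E\to E^*$ is *$\eta$-monotone* if $\langle H(x)-H(y),\eta(x,y)\rangle\ge0$.

(iii) $M:E\rightrightarrows E^*$ is *general $(H,\eta)$-strongly monotone with constant $\theta$* if $(H+\lambda M)(E)=E^*$ for every $\lambda>0$ and
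$$\langle u-v,\eta(x,y)\rangle\ge\theta\|x-y\|^2\qquad(u\in M(x),\ v\in M(y)).$$

(iv) For $q$-uniformly smooth $E$, a mapping $p:E\to E$ is *$(\gamma,\mu)$-relaxed cocoercive* if
$$\langle p(x)-p(y),J_q(x-y)\rangle\ge-\gamma\|p(x)-p(y)\|^q+\mu\|x-y\|^q.$$

(v) For a Banach space $Y$, a mapping $T:E\to CB(Y)$ is *$\lambda_T$-Lipschitz* if $\widehat H(T(x),T(y))\le\lambda_T\|x-y\|$.

The next two estimates are known (compare Theorem 2.15 and formula (12) of [3]). We include their proofs.

**Lemma 2.2.** (a) *If $\eta,H,M$ are as in (i)–(iii) and $\lambda>0$, then $(H+\lambda M)^{-1}$ is a single-valued $\frac{k}{\lambda\theta}$-Lipschitz mapping from $E^*$ to $E$.*

(b) *If $p$ is as in (iv) and is $\lambda_p$-Lipschitz, then $I-p$ is Lipschitz with constant*
$$\rho=\big(1-q\mu+(q\gamma+c_q)\lambda_p^q\big)^{1/q}\ge0.\tag{3}$$

*Proof.* (a) The operator $H+\lambda M$ is onto by assumption. If $v\in(H+\lambda M)(x)$ and $w\in(H+\lambda M)(y)$, then
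$$\lambda\theta\|x-y\|^2\le\langle v-w,\eta(x,y)\rangle\le k\|v-w\|\,\|x-y\|.$$
This gives the Lipschitz bound and, for $v=w$, single-valuedness.

(b) By (2) and (iv),
$$
\begin{aligned}
\|x-y-(p(x)-p(y))\|^q&\le(1-q\mu)\|x-y\|^q+(q\gamma+c_q)\|p(x)-p(y)\|^q\\
&\le\big(1-q\mu+(q\gamma+c_q)\lambda_p^q\big)\|x-y\|^q.
\end{aligned}
$$
Taking $x\ne y$ also shows that the last coefficient is nonnegative. □

## 3. Formulation, Existence of a Solution and Convergence Analysis

The indices $i,j$ run over $\{1,\dots,n\}$, and $i'=n+1-i$. Let $E_i$ and $Y_i$ be Banach spaces (denoted by $E_{i,1}$ and $E_{i,2}$ in [3]). We are given $a_i\in E_i^*$ and mappings
$$A_i:E_i\to E_i^*,\qquad p_i:E_i\to E_i,\qquad g_i:E_{i'}\to E_{i'},\qquad M_i:E_i\rightrightarrows E_i^*,$$
$$P_i:\prod_jE_{j'}\to E_i^*,\quad F_i:\prod_jY_j\to E_i^*,\quad S_i:E_{i'}\to CB(E_{i'}),\quad T_i:E_i\to CB(Y_i).$$
The system studied in [3] asks for $x_i\in E_i$, $s_i\in S_i(x_{i'})$ and $t_i\in T_i(x_i)$ such that, for every $i$,

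$$a_i\in A_i(x_i-p_i(x_i))+P_i(g_1(s_1),\dots,g_n(s_n))+M_i(x_i)-F_i(t_1,\dots,t_n).\tag{4}$$

Let $X=\prod_iE_i$ with the norm $\|x\|=\sum_i\|x_i\|$. We collect the unknowns into one point $z=(x,s,t)$ of $Z=X\times\prod_iE_{i'}\times\prod_iY_i$, and put
$$\Gamma=\{z\in Z:\ s_i\in S_i(x_{i'})\text{ and }t_i\in T_i(x_i)\text{ for all }i\}.$$

Throughout this section, $\eta_i:E_i\times E_i\to E_i$ is $k_i$-Lipschitz, $H_i:E_i\to E_i^*$ is $\eta_i$-monotone, and $M_i$ is general $(H_i,\eta_i)$-strongly monotone with constant $\theta_i$. Fix $\lambda_i>0$. By Lemma 2.2(a), we may define $G=(G_1,\dots,G_n):Z\to X$ by
$$
\begin{aligned}
B_i(z)&=A_i(x_i-p_i(x_i))+P_i(g_1(s_1),\dots,g_n(s_n))-F_i(t_1,\dots,t_n)-a_i,\\
G_i(z)&=(H_i+\lambda_iM_i)^{-1}\big(H_i(x_i)-\lambda_iB_i(z)\big).
\end{aligned}
$$
The equation $G_i(z)=x_i$ means that $-B_i(z)\in M_i(x_i)$. Thus the solutions of (4) are exactly the points $z\in\Gamma$ with $G(z)=x$.

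For any sequence $(y^m)$, write $\Delta y^m=y^{m+1}-y^m$.

**Algorithm 3.1.** [3, Algorithm 3.4] *Given $\alpha\in(0,1]$ and $z^0\in\Gamma$, choose points $z^m=(x^m,s^m,t^m)\in\Gamma$ such that, for all $m\ge0$ and all $i$,*

$$x^{m+1}=(1-\alpha)x^m+\alpha G(z^m)+\alpha e^m+r^m,\tag{5}$$

$$
\begin{aligned}
\|\Delta s_i^m\|&\le\big(1+\tfrac1{m+1}\big)\widehat H\big(S_i(x_{i'}^{m+1}),S_i(x_{i'}^m)\big),\\
\|\Delta t_i^m\|&\le\big(1+\tfrac1{m+1}\big)\widehat H\big(T_i(x_i^{m+1}),T_i(x_i^m)\big).
\end{aligned}\tag{6}
$$

*The errors $e^m,r^m\in X$ are assumed to satisfy*

$$e^m\to0,\qquad r^m\to0,\qquad\sum_m\big(\|\Delta e^m\|+\|\Delta r^m\|\big)<\infty.\tag{7}$$

The choices in (6), which are Nadler's [12], can always be made. If the Hausdorff distance is zero, the two sets coincide and we keep the old point. Otherwise, the permitted step is strictly larger than the distance from the old point to the new set.

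**Theorem 3.2.** [3, Theorem 3.9] *In the setting above, suppose that for all $i,j$:*

(i) *$E_i$ is $q_i$-uniformly smooth with $q_i>1$, and $p_i$ is $(\gamma_i,\mu_i)$-relaxed cocoercive and $\lambda_{p_i}$-Lipschitz;*

(ii) *$H_i,A_i,g_i,S_i,T_i$ are Lipschitz with positive constants $\delta_i,\tau_i,\lambda_{g_i},\lambda_{S_i},\lambda_{T_i}$, respectively;*

(iii) *$P_i$ and $F_i$ are Lipschitz in the $j$th argument with positive constants $\lambda_{P_{i,j}}$ and $\lambda_{F_{i,j}}$, respectively.*

*Put $\rho_i=\big(1-q_i\mu_i+(q_i\gamma_i+c_{q_i})\lambda_{p_i}^{q_i}\big)^{1/q_i}$ and assume that, for every $i$,*

$$\frac{k_i(\delta_i+\lambda_i\tau_i\rho_i)}{\lambda_i\theta_i}+\sum_{j=1}^n\frac{k_j\lambda_{P_{j,i'}}\lambda_{g_{i'}}\lambda_{S_{i'}}}{\theta_j}+\sum_{j=1}^n\frac{k_j\lambda_{F_{j,i}}\lambda_{T_i}}{\theta_j}<1.\tag{8}$$

*Then every sequence $(x^m,s^m,t^m)$ generated by Algorithm 3.1 converges strongly, and its limit solves (4). In particular, (4) has a solution.*

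*Proof.* Write the left-hand side of (8) as $\Lambda_i=\omega_i+\sigma_{i'}\lambda_{S_{i'}}+\nu_i\lambda_{T_i}$, where $\omega_i$ is its first term and
$$\sigma_i=\lambda_{g_i}\sum_j\frac{k_j\lambda_{P_{j,i}}}{\theta_j},\qquad\nu_i=\sum_j\frac{k_j\lambda_{F_{j,i}}}{\theta_j}.$$
These numbers are positive, so
$$\|z\|_Z=\sum_i\big(\omega_i\|x_i\|+\sigma_i\|s_i\|+\nu_i\|t_i\|\big)$$
is a complete norm on $Z$ that induces the product topology.

Let $z,\bar z\in\Gamma$. Using Lemma 2.2 and changing the arguments of $P_j$ and $F_j$ one at a time, we get
$$
\begin{aligned}
\|G_j(z)-G_j(\bar z)\|&\le\frac{k_j}{\lambda_j\theta_j}\Big(\delta_j\|x_j-\bar x_j\|+\lambda_j\|B_j(z)-B_j(\bar z)\|\Big)\\
&\le\omega_j\|x_j-\bar x_j\|+\frac{k_j}{\theta_j}\sum_i\Big(\lambda_{P_{j,i}}\lambda_{g_i}\|s_i-\bar s_i\|+\lambda_{F_{j,i}}\|t_i-\bar t_i\|\Big).
\end{aligned}
$$
Summing over $j$ gives

$$\|G(z)-G(\bar z)\|\le\|z-\bar z\|_Z.\tag{9}$$

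Fix $L$ with $\max_i\Lambda_i<L<1$. By (6), after replacing $i$ by $i'$ in the terms coming from $s$,

$$\|\Delta z^m\|_Z\le\big(1+\tfrac1{m+1}\big)\sum_i\Lambda_i\|\Delta x_i^m\|\le L\|\Delta x^m\|\tag{10}$$

for all $m$ from some index $N$ on.

Put $u^m=\alpha e^m+r^m$. Subtracting consecutive instances of (5) and applying (9) and (10) gives
$$\|\Delta x^{m+1}\|\le(1-\alpha+\alpha L)\|\Delta x^m\|+\|\Delta u^m\|\qquad(m\ge N).$$
Hence, for every $K\ge N$,

$$
\begin{aligned}
\alpha(1-L)\sum_{m=N}^K\|\Delta x^m\|&\le\sum_{m=N}^K\big(\|\Delta x^m\|-\|\Delta x^{m+1}\|+\|\Delta u^m\|\big)\\
&\le\|\Delta x^N\|+\sum_{m\ge N}\|\Delta u^m\|.
\end{aligned}\tag{11}
$$

The last expression is finite by (7). By (10), $\sum_m\|\Delta z^m\|_Z<\infty$, so $z^m$ converges to some $z=(x,s,t)\in Z$.

By (1),
$$\operatorname{dist}(t_i,T_i(x_i))\le\|t_i-t_i^m\|+\lambda_{T_i}\|x_i^m-x_i\|\to0,$$
and in the same way $\operatorname{dist}(s_i,S_i(x_{i'}))=0$. These sets are closed, so $z\in\Gamma$. Now (9) and $u^m\to0$ allow us to pass to the limit in (5), which gives $x=(1-\alpha)x+\alpha G(z)$. Thus $G(z)=x$, and $z$ solves (4). □

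**Corollary 3.3.** *Theorem 3.2 remains true for arbitrary Banach spaces $E_i$ if (i) is replaced by the assumption that $I-p_i$ is $\rho_i$-Lipschitz for some $\rho_i\ge0$, and (8) holds with these constants. In both versions, each of the $3n$ sequences has summable increments.*

*Proof.* Assumption (i) was used only through Lemma 2.2(b), and we proved that $\sum_m\|\Delta z^m\|_Z<\infty$. □

## 4. Remarks on the Original Statement and Proof

Nothing in this section is needed for the proof above.

**Remark 4.1.** Theorem 3.2 relates to the printed statement of [3, Theorem 3.9] as follows.

(i) The $\eta_i$-monotonicity of $H_i$ and the general $(H_i,\eta_i)$-strong monotonicity of $M_i$ are assumptions of [3, Algorithm 3.4], to which that theorem refers. As in that algorithm, $H_i$ takes values in $E_i^*$.

(ii) The additional inequality imposed in [3] when $q_i$ is an even integer is not needed.

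(iii) The numerator in the middle term of [3, (8)] is misprinted. Our (8) has the numerator that results from the estimate [3, (13)]. In passing to [3, (15)], the constant of $g$ acquires the index of the equation instead of that of the argument. This would put $\lambda_{g_j}$ in place of $\lambda_{g_{i'}}$ in (8). The two readings agree when the constants $\lambda_{g_i}$ are equal. In general the second reading makes the theorem false, as the next example shows.

**Example 4.2.** Let $n=2$ and let all the spaces be $\mathbb R$, with $q_i=2$, $c_2=1$ and $\eta_i(x,y)=x-y$. Take
$$H_i=M_i=p_i=I,\qquad A_i=0,\qquad F_i=0,\qquad S_i(x)=T_i(x)=\{x\},$$
$$g_1=0,\quad g_2=I,\quad P_1(v_1,v_2)=-v_2,\quad P_2=0,\quad a_1=1,\quad a_2=0.$$
We may choose $\lambda_i=10$ and $\tau_i=\lambda_{g_1}=\lambda_{P_{2,j}}=\lambda_{F_{i,j}}=\frac1{10}$, with all the other Lipschitz, monotonicity and cocoercivity constants equal to $1$. Then $\rho_i=\sqrt2$. With $\lambda_{g_j}$ in place of $\lambda_{g_{i'}}$, the left-hand side of (8) equals $(5+\sqrt2)/10<1$ for $i=1,2$. However, $s_2=x_1$, so the first inclusion in (4) reads $1=-x_1+x_1$ and has no solution.

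**Remark 4.3.** The Lipschitz calculation behind (9) is the one made in [3, (9)–(14)]. We make it for two arbitrary points of $\Gamma$, so it also supplies the continuity needed in the limit. The inequalities (10) and (11) replace [3, (15)–(20)] and the separate convergence arguments for $(s^m)$ and $(t^m)$.

After [3, (20)], the Cauchy property of $(s^m)$ is inferred from $\Delta s^m\to0$, and $(t^m)$ is treated likewise. That inference requires more, although it can be repaired with the bounds in [3, (18)]. In our proof the question does not arise, because the whole trajectory has finite length.

The last example shows that vanishing increments do not suffice even for this scheme, and that the summability in (7) cannot be dropped.

**Example 4.4.** Let $(r^m)$ be any real sequence with $r^m\to0$ and $\sum_m|\Delta r^m|=\infty$, and put $b=1+\sup_m|r^m|$. Take $n=1$, all spaces equal to $\mathbb R$, $\eta(x,y)=x-y$, $\alpha=\lambda=1$, $e^m=0$ and $a=0$. Let $H,A,P,F$ vanish, and let
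$$M=p=g=I,\qquad S(x)=\{x\},\qquad T(x)=[x-b,x+b].$$
The zero mappings admit arbitrarily small Lipschitz constants, so these data satisfy the hypotheses of Theorem 3.2.

Here $G=0$. Starting from $x^0=0$, (5) gives $x^{m+1}=r^m\to0$. Put
$$s^m=x^m,\qquad\ell_m=\sum_{l<m}|\Delta x^l|,\qquad t^m=\sin\ell_m.$$
Then $t^m\in[-1,1]\subset T(x^m)$ and
$$|\Delta t^m|\le|\Delta x^m|=\widehat H(T(x^{m+1}),T(x^m)).$$
Thus (6) holds and $\Delta t^m\to0$. Since $\ell_m\to\infty$ with steps tending to zero, both $1$ and $-1$ are cluster points of $(t^m)$, so this sequence diverges.

## References

[1] M. Alimohammady, M. Roohi, *Implicit variational-like inclusions involving general $(H,\eta)$-monotone operators*, J. Nonlinear Sci. Appl. **1**(3) (2008) 145–154.

[2] J. Balooee, S.S. Chang, J. Tang, *System of generalized multi-valued resolvent equations: algorithmic and analytical approach*, Bull. Korean Math. Soc. **60**(3) (2023) 785–827.

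[3] J. Balooee, M. Postolache, Y. Yao, *An algorithmic approach for a system of extended multi-valued variational-like inclusions in Banach spaces*, Filomat **37**(9) (2023) 2935–2960.

[4] J. Caristi, *Fixed point theorems for mappings satisfying inwardness conditions*, Trans. Amer. Math. Soc. **215** (1976) 241–251.

[5] P.L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in: D. Butnariu, Y. Censor, S. Reich (eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 115–152.

[6] Y.P. Fang, N.J. Huang, *$H$-monotone operator and resolvent operator technique for variational inclusions*, Appl. Math. Comput. **145** (2003) 795–803.

[7] Y.P. Fang, N.J. Huang, H.B. Thompson, *A new system of variational inclusions with $(H,\eta)$-monotone operators in Hilbert spaces*, Comput. Math. Appl. **49** (2005) 365–374.

[8] J. Guan, C. Hu, *A system of generalized variational inclusions involving a new monotone mapping in Banach spaces*, Abstr. Appl. Anal. (2013), Article ID 654537.

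[9] A.D. Ioffe, *Metric regularity and subdifferential calculus*, Russian Math. Surveys **55**(3) (2000) 501–558.

[10] M.M. Jin, *Iterative algorithm for a new system of nonlinear set-valued variational inclusions involving $(H,\eta)$-monotone mappings*, J. Inequal. Pure Appl. Math. **7**(2) (2006), Article 72.

[11] J. Lou, X.F. He, Z. He, *Iterative methods for solving a system of variational inclusions involving $H$-$\eta$-monotone operators in Banach spaces*, Comput. Math. Appl. **55** (2008) 1832–1841.

[12] S.B. Nadler, *Multi-valued contraction mappings*, Pacific J. Math. **30** (1969) 475–488.

[13] S. Reich, A.J. Zaslavski, *Existence and approximation of fixed points for set-valued mappings*, Fixed Point Theory Appl. (2010), Article ID 351531.

[14] F.Q. Xia, N.J. Huang, *Variational inclusions with a general $H$-monotone operator in Banach spaces*, Comput. Math. Appl. **54** (2007) 24–30.

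[15] H.K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16**(12) (1991) 1127–1138.
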